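# Robust scheduling with budgeted uncertainty: an EPTAS for uniform machines and a 5/2 lower bound for unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider min max scheduling problems in which at most $\Gamma$ processing times deviate from their nominal values. For the makespan on uniform machines, with $\Gamma$ part of the input, we give an efficient polynomial time approximation scheme (EPTAS). The best previous ratio was $2+\epsilon$. The scheme extends to a constant number of machine types with arbitrary speeds. For unrelated machines and every fixed $\Gamma\ge1$, we prove that no ratio below $5/2$ is possible unless $\mathcal P=\mathcal{NP}$. The previous lower bound was 2, and the best known constant ratio remains 3. We also show that the configuration LP has integrality gap exactly 3, and that ratio $2+\epsilon$ is achievable when every machine has enough identical copies, depending only on $\epsilon$. Finally, we derive a PTAS for the weighted sum of completion times on one machine from a known speed augmentation theorem.

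**Keywords** approximation schemes, hardness of approximation, robust optimization, scheduling

## 1 Introduction

A schedule must often be fixed before the processing times are known exactly. Let $J$ be a set of $n$ jobs, $M$ a set of $m$ machines, and $f(\sigma,p)$ the cost of schedule $\sigma$ under processing times $p$. Robust scheduling asks for a schedule minimizing $F(\sigma)=\max_{p\in U}f(\sigma,p)$, where $U$ is a given set of scenarios.

We work with the budgeted set $U^\Gamma$ of Bertsimas and Sim [3]. Job $j$ has a nominal time $\bar p_{ij}\ge0$ and a deviation $\hat p_{ij}\ge0$ on machine $i$. A scenario selects at most $\Gamma$ jobs, for an integer $\Gamma\ge1$. These jobs take time $\bar p_{ij}+\hat p_{ij}$, and the others take time $\bar p_{ij}$.

In three-field notation, the makespan problems on identical, uniform and unrelated machines are $P|U^\Gamma|C_{\max}$, $Q|U^\Gamma|C_{\max}$ and $R|U^\Gamma|C_{\max}$. On uniform machines, $\bar p_{ij}=\bar p_j/s_i$ and $\hat p_{ij}=\hat p_j/s_i$, where $s_i$ is the speed of machine $i$.

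Bougeret, Pessoa and Poss [6] initiated the study of their approximability. For identical machines they obtained a 3-approximation, and a PTAS when $\Gamma$ is constant. For unrelated machines they rounded a configuration LP to obtain an expected ratio of $O(\log m)$. They also proved that $1|U^\Gamma|\sum w_jC_j$ is strongly $\mathcal{NP}$-hard. To our knowledge, the strongest later results on the makespan are those of Bougeret, Jansen, Poss and Rohwedder [4], which include the following reduction.

**Theorem 1 (Bougeret et al. [4])** *If $R||C_{\max}$ has a polynomial $c$-approximation, then $R|U^\Gamma|C_{\max}$ has a polynomial $(c+1)$-approximation.*

Together with [19], this gives ratio 3 on unrelated machines. The same paper gives ratio $2+\epsilon$ on uniform machines, an EPTAS on identical machines, and $\mathcal{NP}$-hardness of every ratio below 2 on unrelated machines. Recently, Azar, Panigrahi and Vardi [2] excluded every constant ratio below 2 for $R||C_{\max}$ under the Almost-Exponential Time Hypothesis. Under that hypothesis, Theorem 1 cannot give a constant below 3.

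We ask whether the extra unit lost in these algorithms is necessary. It is not on uniform machines. On unrelated machines, a full unit can be added to the classical lower bound of $3/2$ from [19]. The results are organized as follows.

- Section 2 gives a PTAS for $1|U^\Gamma|\sum w_jC_j$ (Theorem 3), as a short consequence of a theorem of Höhn, Mestre and Wiese [13]. Approximation algorithms for this objective are studied in [5], but we know of no earlier scheme.
- Section 3 gives an EPTAS for $Q|U^\Gamma|C_{\max}$ with $\Gamma$ part of the input, and more generally for a constant number of machine types with arbitrary speeds (Theorem 4). This extends the identical-machine schemes of [6, 4] and lowers the ratio on uniform machines from $2+\epsilon$ to $1+\epsilon$.
- Section 4 treats unrelated machines. Ratio $2+\epsilon$ is achievable when each machine comes in at least $k(\epsilon)=O(\epsilon^{-3})$ identical copies, and the constant 2 is optimal unless $\mathcal P=\mathcal{NP}$ (Theorem 6). In general, every ratio below $5/2$ is $\mathcal{NP}$-hard (Theorem 8), and the LP of [6] has integrality gap exactly 3 (Theorem 9).

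We do not improve the ratio 3 for general unrelated machines. The interval between $5/2$ and 3 remains open.

**Example for $Q|U^\Gamma|C_{\max}$** Take $\Gamma=1$ and speeds $s_1=1$, $s_2=2$. Jobs 1 and 2 have $(\bar p,\hat p)=(2,0)$, and jobs 3 and 4 have $(\bar p,\hat p)=(0,2)$. The schedules $(\{3,4\},\{1,2\})$ and $(\{1,3\},\{2,4\})$ both have nominal makespan 2. Their robust makespans are 2 and 4. A good schedule must therefore decide on which machines to gather the deviations.

**Notation and basic tools** We write $a^+=\max(a,0)$ and denote the optimal value by $\mathrm{opt}$. The value $\bar p_{ij}=\infty$ means that $j$ is not *eligible* on $i$. Schedules use only eligible pairs, and every job is eligible somewhere. The *load* $L_i(X)$ of a job set $X$ on machine $i$ is $\sum_{j\in X}\bar p_{ij}$ plus the $\Gamma$ largest deviations $\hat p_{ij}$, $j\in X$ (all of them if $|X|<\Gamma$). The robust makespan of a schedule is its largest load.

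**Observation 1** $L_i(X\cup Y)\le L_i(X)+L_i(Y)$.

We also use the dualization of [3] and the rounding of Shmoys and Tardos [20].

**Lemma 1** *The sum of the $\Gamma$ largest of the numbers $a_j\ge0$, $j\in X$, equals*
$$\min_{t\ge0}\Big(t+\sum_{j\in X}(a_j-t/\Gamma)^+\Big).$$
*The minimum is attained when $t/\Gamma$ is the $\Gamma$-th largest number, or at $t=0$ if $|X|<\Gamma$.*

*Proof* Sum the inequality $a_j\le t/\Gamma+(a_j-t/\Gamma)^+$ over the selected numbers, and add the remaining nonnegative terms. For the stated $t$, nothing is lost. □

**Lemma 2** *Let $x_{bj}\ge0$ be a fractional assignment of jobs to bins, with $\sum_bx_{bj}=1$ for each $j$, and let $a_{bj}\ge0$ be sizes. In polynomial time, each job $j$ can be assigned to a bin $b$ with $x_{bj}>0$ so that every bin $b$ receives at most $\lceil\sum_jx_{bj}\rceil$ jobs, of total size at most*
$$\sum_ja_{bj}x_{bj}+\max\{a_{bj}:x_{bj}>0\}.$$

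*Proof* In each bin, sort the jobs by non-increasing size. Cut their mass into consecutive pieces of mass 1, the last piece possibly being lighter. This defines a fractional matching of jobs to pieces that covers every job, so an integral one exists on the same edges. The job matched to the first piece has at most the maximum size. The job matched to any later piece has size at most the weighted size of the preceding piece. □

## 2 Minimizing weighted sum of completion times

We assume integer data and positive weights, since jobs of weight zero can be placed last. We rely on the following result.

**Theorem 2 (Höhn, Mestre and Wiese [13, Theorem 3])** *Fix $\epsilon>0$. Consider jobs on one machine, all available at time 0, each with a nonnegative non-decreasing cost function $f_j$ of its completion time. In polynomial time one can compute a schedule for a machine of speed $1+\epsilon$ whose total cost is at most the optimal cost at unit speed.*

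The robust objective is homogeneous, so the extra speed can be traded for a factor in the cost.

**Theorem 3** *$1|U^\Gamma|\sum w_jC_j$ admits a PTAS, with $\Gamma$ part of the input.*

*Proof* For an order $\sigma$, let $W_j(\sigma)$ be the total weight of $j$ and the jobs after it. In every scenario, $\sum_jw_jC_j=\sum_jp_jW_j(\sigma)$. Define
$$f_{j,t}(W)=\bar p_jW+(\hat p_jW-t/\Gamma)^+.$$
By Lemma 1, for every $\alpha>0$,
$$\alpha F(\sigma)=\min_{t\ge0}\Big(t+\sum_jf_{j,t}(\alpha W_j(\sigma))\Big).\tag{1}$$

The number $W_j(\sigma)$ is the completion time of $j$ in the reverse of $\sigma$ when the weights are used as lengths. For a given $t$, apply Theorem 2 to these lengths and the functions $f_{j,t}$. List the jobs by decreasing completion time in the resulting schedule. This gives an order $\sigma_t$ with
$$\sum_jf_{j,t}\Big(\frac{W_j(\sigma_t)}{1+\epsilon}\Big)\le\sum_jf_{j,t}(W_j(\sigma^*)),\tag{2}$$
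where $\sigma^*$ is an optimal robust order.

For $\sigma^*$ and $\alpha=1$, the minimum in (1) is attained at an integer $t^*\le\Gamma\,(\max_j\hat p_j)\sum_jw_j$. By trying $t=0$ and polynomially many powers of $1+\epsilon$, we meet a value with $t^*\le t\le(1+\epsilon)t^*$. Since $f_{j,t}$ is non-increasing in $t$, (1) and (2) give
$$\frac{F(\sigma_t)}{1+\epsilon}\le(1+\epsilon)t^*+\sum_jf_{j,t^*}(W_j(\sigma^*))\le(1+\epsilon)\,\mathrm{opt}.$$
We return the best order found. □

## 3 Minimizing makespan on uniform machines

We solve a more general problem. An instance has *$K$ types with speeds* if each machine $i$ has a type $\tau(i)\in\{1,\dots,K\}$ and a rational speed $s_i>0$, with
$$\bar p_{ij}=\bar p_{\tau(i)j}/s_i,\qquad\hat p_{ij}=\hat p_{\tau(i)j}/s_i.$$
Uniform machines are the case $K=1$. Let $|I|$ be the length of the input.

**Theorem 4** *On instances with $K$ types with speeds, and with $\Gamma$ part of the input, a schedule of robust makespan at most $(1+\epsilon)\mathrm{opt}$ can be computed in time $2^{(K/\epsilon)^{O(1)}}|I|^{O(1)}$. In particular, $Q|U^\Gamma|C_{\max}$ admits an EPTAS.*

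There is no FPTAS unless $\mathcal P=\mathcal{NP}$, because $P||C_{\max}$ is strongly $\mathcal{NP}$-hard.

Let us first see why existing schemes do not apply directly. For identical machines, [4] gives each machine a threshold, as in Lemma 1. A constant number of threshold values suffices, so the problem reduces to one with few machine types [15]. With speeds, a threshold measured in units of work grows with the speed of the machine. The number of different job-size vectors is then unbounded, whereas the schemes for types and speeds in [15, 17] need it to be constant.

We let a mixed integer program choose the thresholds. For any number of machine classes, rounding this program needs only a constant number of extra machines per class. Observation 1 then lets us merge machines even when their thresholds differ.

The thresholds come from [4]. Imposing integrality only on fast machines, and absorbing the rounding errors of slow machines on fast ones, are techniques from the deterministic schemes of Jansen [14], Epstein and Levin [10], and Kones and Levin [17].

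### 3.1 Arbitrary classes: a few extra machines

Let $\epsilon=1/E$ for an integer $E\ge2$. Consider an instance of $R|U^\Gamma|C_{\max}$ whose machines are partitioned into a set $G$ of classes. Class $g$ consists of $m_g$ identical machines, with data $\bar p_{gj},\hat p_{gj}$ and load function $L_g$.

**Theorem 5** *There is an algorithm that, given $\omega>0$ and $G_0\subseteq G$, either certifies $\mathrm{opt}>\omega$ or schedules all jobs with loads at most $(1+5\epsilon)\omega$, using*

- *at most $m_g$ machines of each class $g\in G_0$, and*
- *at most $m_g+E^3$ machines of each class $g\notin G_0$.*

*It runs in time $2^{(E(|G_0|+1))^{O(1)}}|I|^{O(1)}$, where $\omega$ is counted in the input.*

Scale the times so that $\omega=1$. For $t\in T=\{\epsilon,2\epsilon,\dots,1\}$, let
$$q_{gtj}=\bar p_{gj}+(\hat p_{gj}-t/\Gamma)^+,\qquad q_{gt}(X)=\sum_{j\in X}q_{gtj}.$$

**Observation 2** *For every $t\in T$ we have $L_g(X)\le t+q_{gt}(X)$. If $L_g(X)\le1$, then some $t\in T$ satisfies $t+q_{gt}(X)\le1+\epsilon$, and hence $q_{gt}(X)\le1$.*

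The first statement follows from Lemma 1. For the second, a minimizer $t^*$ in that lemma is at most $L_g(X)\le1$. Take the smallest $t\in T$ with $t\ge t^*$. This raises the first term by at most $\epsilon$ and raises no other term.

For each pair $(g,t)$, we partition the jobs of size at most 1 into
$$J_{gt0}=\{j:q_{gtj}\le\epsilon\},\qquad J_{gt\ell}=\{j:(\ell-1)\epsilon^2<q_{gtj}\le\ell\epsilon^2\}\quad(\ell\in\Lambda),$$
where $\Lambda=\{E+1,\dots,E^2\}$. The jobs of $J_{gt0}$ are called *small* for $(g,t)$.

**Definition 1** A *configuration* is a tuple $c=(t,n_0,(n_\ell)_{\ell\in\Lambda})$, where $t\in T$ and the other entries are nonnegative integers, such that
$$t+\epsilon^2\Big(n_0+\sum_{\ell\in\Lambda}\ell n_\ell\Big)\le1+3\epsilon.\tag{3}$$
Its vector $v(c)$ is indexed by $T\times(\{*,0\}\cup\Lambda)$. It has entry 1 at $(t,*)$, entry $n_0$ at $(t,0)$, entry $n_\ell$ at $(t,\ell)$, and zeros elsewhere.

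A configuration reserves $t$ for the threshold, $\epsilon^2n_0$ for small jobs, and $n_\ell$ slots of size $\ell\epsilon^2$. The vectors have dimension $d=E(E^2-E+2)\le E^3$. By (3), $n_0+\sum_\ell\ell n_\ell\le E^2+2E$. Thus all entries are at most $2E^2$, there are at most $E$ slots, and the number of configurations is $2^{O(E\log E)}$.

Our program has a variable $y_{gc}\ge0$ counting the machines of class $g$ with configuration $c$. It also has assignment variables $x_{gtj}\ge0$, fixed to zero when $q_{gtj}>1$. Writing $u_g=\sum_cy_{gc}v(c)$, the constraints are
$$\sum_{t\in T}u_{gt*}=m_g\qquad\forall g,\tag{4}$$
$$\sum_{g,t}x_{gtj}=1\qquad\forall j,\tag{5}$$
$$x_{gtj}\le u_{gt*}\qquad\forall g,t,j,\tag{6}$$
$$\sum_{j\in J_{gt\ell}}x_{gtj}\le u_{gt\ell}\qquad\forall g,t,\ \forall\ell\in\Lambda,\tag{7}$$
$$\sum_{j\in J_{gt0}}q_{gtj}x_{gtj}\le\epsilon^2u_{gt0}\qquad\forall g,t,\tag{8}$$
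$$y_{gc}\in\mathbb Z\qquad\forall g\in G_0,\ \forall c.\tag{9}$$

Constraint (6) is needed because a job may have size zero under some threshold. Such a job uses no capacity, but it still requires a machine that has paid for this threshold.

**Lemma 3** *If $\mathrm{opt}\le1$, then (4)–(9) is feasible.*

*Proof* Consider a machine of class $g$ with job set $X$ in an optimal schedule. Choose $t$ by Observation 2, and set
$$n_\ell=|X\cap J_{gt\ell}|,\qquad n_0=\lceil q_{gt}(X\cap J_{gt0})/\epsilon^2\rceil.$$
As $q_{gt}(X)\le1$, every job of $X$ has size at most 1, and at most $E$ of them are not small. The left-hand side of (3) is therefore at most $1+\epsilon+E\epsilon^2+\epsilon^2\le1+3\epsilon$.

Count this configuration in $y_g$, and set $x_{gtj}=1$ for $j\in X$. Doing so for every machine gives an integral solution. □

**Lemma 4** *One can solve (4)–(9), or certify its infeasibility, within the time stated in Theorem 5.*

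*Proof* We use two known results.

- A nonnegative integer combination of vectors in $\mathbb Z^d$ with entries of absolute value at most $B$ is a nonnegative integer combination of at most $2d\log_2(4dB)$ of them (Eisenbrand and Shmonin [9]).
- A mixed integer linear program with $N$ integer variables and encoding length $S$ can be solved in time $2^{N^{O(1)}}S^{O(1)}$ (Lenstra [18], Kannan [16]).

Constraints (4)–(8) depend on $y_g$ only through $u_g$. By the first result, we may require each $y_g$ with $g\in G_0$ to have at most $h=O(E^3\log E)$ nonzero entries. There are $2^{O(h|G_0|E\log E)}$ choices of these supports. Each gives a program with at most $h|G_0|$ integer variables and encoding length $2^{O(E\log E)}|I|^{O(1)}$. We solve all of them by the second result. □

**Algorithm 1**

1. Solve (4)–(9). If it is infeasible, reject $\omega$.
2. For each $g\notin G_0$, replace $y_g$ by a vertex of $\{y\ge0:\sum_cy_cv(c)=u_g\}$.
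3. Open $\lceil y_{gc}\rceil$ machines of class $g$ with configuration $c$.
4. Apply Lemma 2 to the bins $(g,t,\ell)$, $\ell\in\{0\}\cup\Lambda$. A job $j\in J_{gt\ell}$ has mass $x_{gtj}$ and size $q_{gtj}$ in this bin.
5. For $\ell\in\Lambda$, put the jobs of bin $(g,t,\ell)$ into the slots of size $\ell\epsilon^2$ on the opened machines of class $g$ and threshold $t$.
6. For each $(g,t)$, visit these machines in turn. Give each one jobs from bin $(g,t,0)$ until their total size is at least its value $\epsilon^2n_0$ or the bin is empty. Put any remaining jobs on one of these machines.

**Lemma 5** *If Algorithm 1 does not reject, it schedules every job with the loads and numbers of machines stated in Theorem 5.*

*Proof* Step 2 leaves $u_g$ unchanged, so the solution stays feasible. In particular, $\sum_cy_{gc}=m_g$ by (4). For $g\in G_0$, exactly $m_g$ machines are opened. For $g\notin G_0$, the vertex has at most $d$ positive entries, so at most $m_g+d\le m_g+E^3$ machines are opened.

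Let $u'_g=\sum_c\lceil y_{gc}\rceil v(c)$. This vector is integral and $u'_g\ge u_g$. For $\ell\in\Lambda$, Lemma 2 and (7) show that bin $(g,t,\ell)$ receives at most $u'_{gt\ell}$ jobs. This is the number of slots available in Step 5.

Suppose that bin $(g,t,0)$ receives a job. Then $u_{gt*}>0$ by (6), so some machine of class $g$ and threshold $t$ is open. By Lemma 2 and (8), the jobs of the bin have total size at most $\epsilon^2u'_{gt0}+\epsilon$.

When a machine is visited in Step 6, it exceeds its value $\epsilon^2n_0$ by at most $\epsilon$. If jobs remain after all visits, every machine has reached that value, so the remaining jobs have total size at most $\epsilon$.

By Observation 2 and (3), the final job set $X$ of any machine thus satisfies
$$L_g(X)\le t+q_{gt}(X)\le t+\epsilon^2\Big(n_0+\sum_{\ell\in\Lambda}\ell n_\ell\Big)+2\epsilon\le1+5\epsilon.\qquad\square$$

Theorem 5 follows from Lemmas 3, 4 and 5.

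**Observation 3** *With $O(1+E\log n)$ calls to Algorithm 1, one finds a value $\omega\le(1+\epsilon)\mathrm{opt}$ that is not rejected, or a schedule of makespan zero.*

Indeed, let $\omega_0=\max_j\min_i(\bar p_{ij}+\hat p_{ij})$. Since $\Gamma\ge1$, we have $\omega_0\le\mathrm{opt}$. Placing each job on a machine attaining its minimum gives makespan at most $n\omega_0$. If $\omega_0>0$, we take the first value $\omega_0(1+\epsilon)^r$, $r=0,1,\dots$, that is not rejected.

### 3.2 Few types with speeds: EPTAS

*Proof of Theorem 4* Round every speed up to the nearest power of $1+\epsilon$. The optimum does not increase, and restoring the original speeds multiplies any load by at most $1+\epsilon$.

In the rounded instance, form one class for each pair of a type and a speed that occurs. Let $s^{\max}_\tau$ be the largest speed of type $\tau$. A class of type $\tau$ is *fast* if its speed exceeds $\epsilon^5s^{\max}_\tau$, and *slow* otherwise. Let $G_0$ be the set of fast classes, so that $|G_0|=O(KE\log E)$.

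By Theorem 5 and Observation 3, we obtain $\omega\le(1+\epsilon)\mathrm{opt}$ and a schedule with loads at most $(1+5\epsilon)\omega$. It uses at most $E^3$ extra machines in each slow class, and none in a fast class.

For each type $\tau$, move the jobs of all its extra machines to one machine of that type with speed $s^{\max}_\tau$. A job set coming from a machine of speed $s$ has load at most $(1+5\epsilon)\omega\,s/s^{\max}_\tau$ there. The speeds of the slow classes of type $\tau$ are distinct powers of $1+\epsilon$, so they sum to at most
$$\epsilon^5s^{\max}_\tau\sum_{r\ge0}(1+\epsilon)^{-r}\le2\epsilon^4s^{\max}_\tau.$$
By Observation 1, the load of the receiving machine grows by at most
$$E^3\cdot2\epsilon^4(1+5\epsilon)\omega=2\epsilon(1+5\epsilon)\omega.$$

With the original speeds, the makespan is therefore at most $(1+\epsilon)^2(1+2\epsilon)(1+5\epsilon)\,\mathrm{opt}$. Dividing $\epsilon$ by a constant gives the required ratio. The running time follows from the bound on $|G_0|$. □

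## 4 Minimizing makespan on unrelated machines

### 4.1 Many copies of each machine

An instance has *multiplicity $k$* if its machines can be partitioned into classes of at least $k$ identical machines. The number of classes is arbitrary.

**Theorem 6** *For every $\epsilon\in(0,1]$ there is $k=O(\epsilon^{-3})$ such that $R|U^\Gamma|C_{\max}$ has a polynomial $(2+\epsilon)$-approximation on instances of multiplicity $k$. For every fixed $k$, any ratio below 2 is $\mathcal{NP}$-hard on such instances, even if $\Gamma=1$.*

*Proof* Suppose $k\ge E^3$. Apply Theorem 5 with $G_0=\emptyset$, together with Observation 3. Merge each extra machine with a different original machine of its class. By Observation 1, the ratio is at most $2(1+5/E)(1+1/E)$. This is at most $2+\epsilon$ for some $E=O(1/\epsilon)$.

For the lower bound, we adapt the reduction from 3-SAT in [4]. Create $k$ machines for each literal. Each variable gives $2k-1$ jobs with $(\bar p,\hat p)=(1,0)$, eligible on the $2k$ machines of its two literals. Each clause gives one job $(0,1)$, eligible on the machines of its literals.

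Given a satisfying assignment, keep one machine of each true literal free of variable jobs, and place the clause jobs on these machines. The makespan is 1.

Conversely, suppose that the makespan is below 2. For each variable, exactly one of its $2k$ machines has no variable job. Make the literal of that machine true. Clause jobs can only lie on these machines, so every clause is satisfied. □

### 4.2 General case: a lower bound of 5/2

We combine two difficulties. Nominal times can force a load of $3/2$ on some machines, and a covering problem can force a deviation of 1 on almost all machines. To make both happen on the same machine, we need the first difficulty to survive a small fraction of exceptions. Ayyadevara, Bansal and Prabhu [1] used a related idea for general norms, stacking several covering instances on the same machines.

**Definition 2** An instance of $R||C_{\max}$ with $n$ jobs and $m$ machines is *$(\rho,\delta)$-overloaded* if the following holds for every $D\subseteq J\cup M$ with $|D|\le\delta(n+m)$. Every assignment of the jobs of $J\setminus D$ to eligible machines of $M$ gives load at least $\rho$ to some machine of $M\setminus D$.

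We use two known gap reductions.

**Theorem 7**

*(a) (Feige [11]) There are a constant $\eta>0$ and a polynomial reduction from SAT to formulas with three literals per clause, in which every variable occurs in exactly five clauses, once in each. Satisfiable inputs give satisfiable formulas. For unsatisfiable inputs, every assignment violates at least a fraction $\eta$ of the clauses.*

*(b) (Dinur, Guruswami, Khot and Regev [7]) For every $\epsilon>0$ there are a constant $k$ and a polynomial reduction from SAT to $k$-uniform hypergraphs $(V,\mathcal E)$. Satisfiable inputs give a vertex cover of size at most $\epsilon|V|$. For unsatisfiable inputs, every vertex cover has size at least $(1-\epsilon)|V|$.*

Part (b) follows from Lemmas 4.2 and 4.3 in the arXiv version of [7], for large $k$. As noted there, vertex weights are removed by duplicating vertices.

The next lemma is a gap version of the reduction of Ebenlendr, Krčál and Sgall [8].

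**Lemma 6** *There are a constant $\delta>0$ and a polynomial reduction from SAT to $R||C_{\max}$ such that satisfiable inputs give $\mathrm{opt}\le1$, and unsatisfiable inputs give $(3/2,\delta)$-overloaded instances. Moreover, $p_{ij}\in\{p_j,\infty\}$ with $p_j\in\{1/2,1\}$.*

*Proof* Let $\varphi$ be the formula from Theorem 7(a), with $\mu$ clauses. As in [21], replace the occurrences of each variable $z$ by new variables $z_1,\dots,z_5$, and add the clauses $\neg z_r\vee z_{r+1}$, with indices modulo 5. The resulting formula $\psi$ has $3\mu$ variables and $4\mu$ clauses. Each literal occurs in at most two clauses, and $\psi$ is satisfiable if $\varphi$ is.

Given an assignment for $\psi$, set $z=z_1$ in $\varphi$. If a clause of $\varphi$ is violated, then either its counterpart in $\psi$ is violated, or one of its variables has disagreeing copies and hence a violated added clause. Each violated clause of $\psi$ is blamed at most five times. For an unsatisfiable input, every assignment therefore violates at least $\eta\mu/5$ clauses of $\psi$.

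Create one machine per literal of $\psi$. Each variable gives a job of size 1, eligible on its two literals. Each clause gives a job of size $1/2$, eligible on its literals. Then $n+m=13\mu$. If $\psi$ is satisfiable, put the variable jobs on false literals and the clause jobs on true literals. The makespan is at most 1.

Now let $D\subseteq J\cup M$, and suppose that the jobs outside $D$ are assigned with load below $3/2$ on every machine outside $D$. For each variable whose job is outside $D$, make the literal holding that job false. Set the other variables arbitrarily.

Consider a violated clause whose job is outside $D$. This job lies on a false literal $\ell$ of the clause. Either the variable job of $\ell$ is in $D$, or it also lies on $\ell$. In the latter case machine $\ell$ has load at least $3/2$, so it belongs to $D$.

Every violated clause can thus be blamed on an element of $D$. Each element is blamed at most twice, since a literal occurs in at most two clauses. For an unsatisfiable input, it follows that $|D|\ge\eta\mu/10=\eta(n+m)/130$. We take $\delta=\eta/131$. □

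The following lemma adds one unit to any gap of this kind.

**Lemma 7** *Fix $\Gamma\ge1$, $\epsilon\in(0,1)$ and $\rho\in[1,2]$. From an instance $I$ of $R||C_{\max}$ and a $k$-uniform hypergraph $H=(V,\mathcal E)$, one can construct in polynomial time an instance $I'$ of $R|U^\Gamma|C_{\max}$ with these properties.*

*(a) If $\mathrm{opt}(I)\le1$ and $H$ has a vertex cover of size at most $\epsilon|V|$, then $\mathrm{opt}(I')\le1$.*

*(b) If $I$ is $(\rho,5\epsilon)$-overloaded and every vertex cover of $H$ has size at least $(1-\epsilon)|V|$, then $\mathrm{opt}(I')\ge\rho+1$.*

*Proof* Let $J$, $M$ and $p_{ij}$ describe $I$, and let $h=\lfloor\epsilon|V|\rfloor$. The instance $I'$ has three parts. All pairs not listed are ineligible.

- *Copies.* For each $v\in V$, create machines $(i,v)$, $i\in M$, and jobs $(j,v)$, $j\in J$. On machine $(i,v)$, job $(j,v)$ has nominal time $p_{ij}$ and deviation 0.
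- *Spare machines.* For each $j\in J$, create $h$ machines. On these, every job $(j,v)$ has nominal time $\max(1/2,\min_ip_{ij})$ and deviation 0.
- *Edge jobs.* For each $i\in M$ and $e\in\mathcal E$, create $k\Gamma$ jobs with nominal time 0 and deviation $1/\Gamma$. They are eligible on the machines $(i,v)$ with $v\in e$.

(a) Let $S$ be a vertex cover with $|S|\le h$. For $v\notin S$, schedule copy $v$ as in an optimal schedule of $I$. For $v\in S$, give each job $(j,v)$ its own spare machine. Its time there is at most 1, since $\min_ip_{ij}\le\mathrm{opt}(I)\le1$.

Place the edge jobs of $(i,e)$ on a machine $(i,v)$ with $v\in e\cap S$. Such a machine holds only edge jobs, so its load is at most $\Gamma\cdot(1/\Gamma)=1$.

(b) Suppose that $I'$ has a schedule of makespan below $\rho+1\le3$. Then each spare machine holds at most five jobs.

Call machine $(i,v)$ *saturated* if it holds at least $\Gamma$ edge jobs. Deviations add 1 to the load of a saturated machine, so its nominal load is below $\rho$.

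Fix $i\in M$. For each edge $e$, the $k\Gamma$ jobs of $(i,e)$ share $k$ machines, so one of these machines is saturated. The vertices $v$ for which $(i,v)$ is saturated therefore form a vertex cover. Hence $(i,v)$ is unsaturated for at most $\epsilon|V|$ vertices $v$.

For $v\in V$, define
$$D_v=\{i\in M:(i,v)\text{ is unsaturated}\}\ \cup\ \{j\in J:(j,v)\text{ is on a spare machine}\}.$$
The preceding bounds give
$$\sum_{v\in V}|D_v|\le\epsilon|V|m+5hn\le5\epsilon|V|(n+m).$$
So $|D_v|\le5\epsilon(n+m)$ for some $v$. Copy $v$ assigns the jobs of $J\setminus D_v$ to eligible machines of $M$, with load below $\rho$ on every machine outside $D_v$. This contradicts Definition 2. □

**Theorem 8** *For every fixed $\Gamma\ge1$, it is $\mathcal{NP}$-hard to distinguish instances of $R|U^\Gamma|C_{\max}$ with $\mathrm{opt}\le1$ from those with $\mathrm{opt}\ge5/2$. This holds even if each job has the same pair $(\bar p,\hat p)\in\{(1,0),(1/2,0),(0,1/\Gamma)\}$ on all its eligible machines. Hence no polynomial algorithm has ratio below $5/2$ unless $\mathcal P=\mathcal{NP}$.*

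*Proof* Apply Lemma 6, and Theorem 7(b) with $\epsilon=\delta/5$, to the same SAT input. Pass the two outputs to Lemma 7 with $\rho=3/2$. A satisfiable input meets both hypotheses of (a), and an unsatisfiable input meets both hypotheses of (b). Since $p_j\ge1/2$, job $(j,v)$ also has nominal time $p_j$ on its spare machines. □

Infinite times are not needed for the gap, as they can be replaced by 3.

### 4.3 The configuration LP

The algorithm of [6] for unrelated machines uses the following relaxation. For a target $\omega$, there is a variable $\lambda_{iX}\ge0$ for each machine $i$ and each $X\subseteq J$ with $L_i(X)\le\omega$. The constraints are
$$\sum_X\lambda_{iX}=1\quad\forall i\in M,\qquad\sum_i\sum_{X\ni j}\lambda_{iX}=1\quad\forall j\in J.\tag{10}$$
Let $LB$ be the least $\omega$ for which (10) is feasible.

The upper bound below is the argument behind Theorem 1, applied to a fractional solution. The lower bound adds deviations to a deterministic instance in the spirit of the gap-2 construction of Verschae and Wiese [22].

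**Theorem 9** *Every instance satisfies $\mathrm{opt}\le3\,LB$. The supremum of $\mathrm{opt}/LB$ is 3, already for $\Gamma=1$.*

*Proof* Let $\lambda$ be feasible for $\omega=LB$. Set
$$x_{ij}=\sum_{X\ni j}\lambda_{iX},\qquad a_{ij}=\bar p_{ij}+(\hat p_{ij}-\omega/\Gamma)^+.$$
If $L_i(X)\le\omega$, the minimizer in Lemma 1 is at most $\omega$, and so $\sum_{j\in X}a_{ij}\le\omega$. Hence $\sum_ja_{ij}x_{ij}\le\omega$, and $a_{ij}\le\omega$ whenever $x_{ij}>0$. Lemma 2 gives a schedule with total size at most $2\omega$ on each machine. By Lemma 1 with $t=\omega$, its robust makespan is at most $3\omega$.

For the lower bound, let $\Gamma=1$ and $k\ge5$. Create *main* machines $(a,b)$ for $a,b\in\{1,\dots,k\}$, each with two *auxiliary* machines of its own. There are three kinds of jobs.

- For each $a$, one *long* job has $(\bar p,\hat p)=(1,0)$ on the machines $(a,1),\dots,(a,k)$.
- Each main machine has $k$ *short* jobs. They take $(1/k,0)$ on that machine and $(1,0)$ on its two auxiliary machines.
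- For each map $\pi:\{1,\dots,k\}\to\{1,\dots,k\}$, one *uncertain* job takes $(0,1)$ on the $k$ machines $(a,\pi(a))$.

On each main machine, give weight $1/k$ to the long job alone, weight $1/k$ to the set of all eligible uncertain jobs, and weight $1-2/k$ to the set of its short jobs. On each auxiliary machine, give weight $1/k$ to each eligible short job alone. All these sets have load 1, and (10) holds. Thus $LB\le1$.

Consider a schedule of makespan below 3. Each auxiliary machine holds at most two jobs, so each main machine keeps at least $k-4$ short jobs. Let $(a,\pi(a))$ be the machine holding long job $a$. The uncertain job of this map $\pi$ lies on one of these machines, whose load is then at least
$$1+\frac{k-4}{k}+1=3-\frac4k.$$
Hence $\mathrm{opt}\ge3-4/k$, and $k$ is arbitrary. □

In particular, a dual approximation algorithm [12] that rejects $\omega$ only when (10) is infeasible cannot guarantee a constant ratio below 3.
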